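# A Short Proof of the Discretization Error Bound for the Plackett-Luce Model with Partitioned Preference

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the numerical evaluation of the Plackett-Luce (PL) likelihood on data with *partitioned preference*. Ma et al. (2021) express this likelihood and its gradients through one-dimensional integrals, and their main theorem bounds the number of mid-point intervals needed to compute each integral to a given accuracy. Their proof cuts off the ends of the domain and estimates second derivatives on the remainder. In this paper, we give a short proof that needs neither step. Every integrand is unimodal, and counting grid points in its level sets shows that the error is at most its height divided by the number of intervals. This one argument yields both parts of the theorem, with the original constants and under weaker assumptions. It also saves a factor of the partition size in both bounds.

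## 1 Introduction

User feedback in ranking systems is usually coarse. Clicks and star ratings sort items into a few ordered groups and reveal nothing about the order inside a group. Under the PL model (Luce, 1959; Plackett, 1975), the probability of such an observation is a sum over factorially many rankings. Ma et al. (2021) made it usable for learning-to-rank by computing the likelihood and its gradients with numerical integration. Their Theorem 1 guarantees that polynomially many integration intervals suffice.

The proof of that theorem is long because it relies on the second-derivative error bound for the mid-point rule, while the second derivatives of the integrands can be unbounded. It therefore splits the domain into two pieces for the likelihood and three for the gradients, tunes the cut points to the target accuracy, and bounds the derivatives of a long product term by term.

In this paper, we use the shape of the integrands in place of their smoothness. The key observation is that, in the variable $x=\log(1/u)$, every factor of every integrand is log-concave. The set where an integrand exceeds a given level is thus an interval, and a grid of $T$ mid-points measures the length of any interval to within $1/T$. Integrating over the levels bounds the error.

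Section 3 states the results. The complete proof occupies Appendices A.1–A.3 and invokes no result from the papers cited here.

## 2 Related Work

### 2.1 Integral Forms of the PL Likelihood

The likelihood integral appears in the noncentral hypergeometric distribution of Wallenius (1963) and its multivariate version (Chesson, 1976). Fog (2008) evaluates it after a power substitution and exploits the single peak of the transformed integrand, so the unimodal shape of the likelihood integrand is not new. Kool et al. (2020) derive the integral from Gumbel variables and evaluate it numerically for sampling without replacement.

The closest work is Ma et al. (2021), to whom the theorem reproved here is due. Ma et al. (2022) reuse its complexity bound for general partial rankings. Jolly and Xavier (2026) apply quadrature to a related integral, which we do not treat, and leave its error analysis open. We know of no earlier proof of the theorem other than the original one.

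### 2.2 Numerical Integration without Smoothness

Error bounds of order $1/T$ for Riemann sums of monotone functions and functions of bounded variation are classical (Pólya and Szegő, 1972, Part II, Chapter 1). The counting step in our Lemma 1 is the unimodal case of the inequality of Koksma (1942), and we prove it directly. Our contribution is to observe that this elementary bound applies to the likelihood and gradient integrands alike, and that it is already stronger than the theorem requires.

## 3 Approach

### 3.1 Problem Formulation: The Integrals and Their Discretization

Consider $N$ items with utility scores $w_1,\dots,w_N\in\mathbb R$. The PL model ranks them by drawing without replacement, each remaining item $j$ being chosen with probability proportional to $\exp(w_j)$. A partitioned preference $S_1\succ\cdots\succ S_M$ divides the items into nonempty groups and records only the order of the groups. Following Ma et al. (2021), write

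$$
n_m=|S_m|,\qquad R_m=S_m\cup\cdots\cup S_M,\qquad w_{R_m}=\log\sum_{j\in R_m}\exp(w_j).
$$

**Definition 1 (Likelihood and Gradient Integrals).** For $1\le m\le M-1$ and $j\in S_m$, let $r_j=\exp(w_j-w_{R_{m+1}})$. For $i\in S_m$ and $0<u<1$, let

$$
F_m(u)=\prod_{j\in S_m}(1-u^{r_j}),\qquad
F_{m,i}(u)=u^{r_i}\log(1/u)\prod_{j\in S_m\setminus\{i\}}(1-u^{r_j}). \tag{1}
$$

The $m$-th likelihood integral is $I_m=\int_0^1F_m(u)\,du$. The $(m,i)$-th gradient integral is $I_{m,i}=-\int_0^1F_{m,i}(u)\,du$.

The names come from the following identities of Ma et al. (2021), which play no part in our proof:

$$
P(S_1\succ\cdots\succ S_M)=\prod_{m=1}^{M-1}I_m,\qquad
\nabla_{\boldsymbol w}\log P=-\sum_{m=1}^{M-1}\frac1{I_m}\sum_{i\in S_m}I_{m,i}\,\nabla_{\boldsymbol w}r_i .
$$

Their theorem is stated for the integrals in the variable $u$, whereas their proof applies the mid-point rule after a substitution $u=v^\lambda$. The next definition covers both variables.

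**Definition 2 (Discretization Error).** Let $T\ge1$ be an integer, let $v_t=(t-\frac12)/T$ for $t=1,\dots,T$, and let $\lambda>0$. For an integrable function $f$ on $(0,1)$, define

$$
E_{T,\lambda}(f)=\left|\frac1T\sum_{t=1}^T\lambda v_t^{\lambda-1}f(v_t^\lambda)-\int_0^1f(u)\,du\right|.
$$

The choice $\lambda=1$ is the ordinary composite mid-point rule with $T$ intervals.

### 3.2 Error Bounds for the Likelihood and Gradients

**A bound by the height of the integrand.** The only analytic tool we need is the following lemma, proved in Appendix A.1.

**Lemma 1.** *Let $f:(0,1)\to(0,H]$, and suppose that $x\mapsto\log f(e^{-x})$ is concave on $(0,\infty)$. Then $E_{T,\lambda}(f)\le\lambda H/T$ for every $T\ge1$ and $\lambda\ge1$.*

Both integrands in Eq. (1) satisfy this hypothesis, which gives the following bounds (Appendix A.2).

**Proposition 1.** *For arbitrary utility scores, every $T\ge1$ and every $\lambda\ge1$,*

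$$
E_{T,\lambda}(F_m)\le\frac{\lambda}{T},\qquad E_{T,\lambda}(F_{m,i})\le\frac{\lambda}{r_iT}. \tag{2}
$$

**The number of intervals.** The main theorem follows by substituting its values of $T$ into Eq. (2) (Appendix A.3).

**Theorem 1** (Ma et al., 2021, with weaker assumptions). *Let $c\in\mathbb R$ and $C$ satisfy*

$$
2<\exp(w_{R_m}+c)<C\qquad\text{for all }1\le m\le M-1. \tag{3}
$$

*Fix any $\epsilon>0$, $1\le m\le M-1$ and $\lambda\in[1,C]$.*

*(a) The likelihood integral has error $E_{T,\lambda}(F_m)<\epsilon$ whenever*

$$
T\ge\frac{C^2(n_m+1)}{2\sqrt3\,\epsilon}.
$$

*(b) Let $i\in S_m$ and $0<C_0<1$, and suppose that $b=\exp(w_i+c)>C_0$. The gradient integral has error $E_{T,\lambda}(F_{m,i})<\epsilon/n_m$ whenever*

$$
T\ge\frac{\sqrt6\,C^{11/2}n_m^2}{C_0^2\,\epsilon}.
$$

**Comparison with the original statement.** The thresholds and accuracies above are exactly those of Ma et al. (2021). Their statement additionally assumes $C=o(N^{1/6})$ and, in part (b), that $1/C_0=o(\sqrt N)$, $a>4$ and $a+2b>5$, where $a=\exp(w_i+w_{R_{m+1}}+2c)$. Their proof of part (b) also restricts to $n_m\ge9$. Theorem 1 needs none of these conditions.

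Taking $\lambda=1$ proves their theorem for the integrals as they are stated. The substitution in their proof has exponent $\lambda_m=\exp(w_{R_{m+1}}+c)$, and that proof works with $2<\lambda_m<C$, so Theorem 1 covers this choice too. For $m=M-1$, the lower bound on $\lambda_m$ does not actually follow from Eq. (3). Appendix A.4 describes what happens without it.

### 3.3 Improving the Computation Cost

Under the assumptions of Theorem 1 for all $i\in S_m$, we have $r_i>C_0/C$ (Appendix A.3). Proposition 1 with $\lambda=1$ then shows that $T>1/\epsilon$ suffices in part (a), whatever the partition size, and that $T\ge Cn_m/(C_0\epsilon)$ suffices in part (b).

Computing all the $r_j$ takes $O(N)$ operations. At one grid point, $F_m$ takes $O(n_m)$ operations, and each $F_{m,i}$ takes $O(1)$ more, since

$$
F_{m,i}(u)=F_m(u)\,\frac{u^{r_i}\log(1/u)}{1-u^{r_i}}.
$$

For fixed $C$ and $C_0$, all the integrals therefore reach the accuracies of Theorem 1 in $O(N+\frac1\epsilon\sum_{m<M}n_m^2)$ operations, compared with $O(N+\frac1\epsilon\sum_{m<M}n_m^3)$ in Ma et al. (2021). As in their theorem, the guarantee concerns the absolute error of each integral in exact arithmetic.

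## 4 Conclusion

In this paper, we reprove the discretization error bound for the PL likelihood of partitioned preference and its gradients. Because the integrands are unimodal, their heights alone control the mid-point error. This removes the domain splitting and all derivative estimates from the analysis, along with several assumptions.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* Let $h(v)=\lambda v^{\lambda-1}f(v^\lambda)$. Then $\int_0^1h=\int_0^1f$, and $0<h\le\lambda H$ because $\lambda\ge1$. The function

$$
\log h(e^{-x})=\log\lambda-(\lambda-1)x+\log f(e^{-\lambda x})
$$

is concave in $x$, and $x\mapsto e^{-x}$ is monotone. Hence each level set $J_y=\{v\in(0,1):h(v)>y\}$ is an interval, possibly empty.

The mid-points $v_t$ are exactly the points in $(0,1)$ of a lattice with spacing $1/T$. So the number $K_y$ of mid-points in $J_y$ differs from $T|J_y|$ by at most $1$, where $|J_y|$ denotes length. Writing $h(v)=\int_0^{\lambda H}\mathbf 1[v\in J_y]\,dy$ in both the sum and the integral, we obtain

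$$
E_{T,\lambda}(f)=\left|\frac1T\sum_{t=1}^Th(v_t)-\int_0^1h(v)\,dv\right|
=\left|\int_0^{\lambda H}\Big(\frac{K_y}{T}-|J_y|\Big)\,dy\right|\le\frac{\lambda H}{T}. \qquad\square
$$

### A.2 Proof of Proposition 1

*Proof.* For $x>0$,

$$
F_m(e^{-x})=\prod_{j\in S_m}(1-e^{-r_jx}),\qquad
F_{m,i}(e^{-x})=x\,e^{-r_ix}\prod_{j\in S_m\setminus\{i\}}(1-e^{-r_jx}).
$$

The factors $x$ and $1-e^{-r_jx}$ are positive and concave, so their logarithms are concave. The logarithm of $e^{-r_ix}$ is linear. Both products therefore have concave logarithms. The first product is at most $1$, and the second is at most $xe^{-r_ix}\le1/r_i$. Apply Lemma 1 with $H=1$ and $H=1/r_i$. $\square$

### A.3 Proof of Theorem 1

**Proof of part (a).** Eq. (3) gives $C>2$, and $n_m\ge1$. By Eq. (2),

$$
E_{T,\lambda}(F_m)\le\frac CT\le\frac{2\sqrt3\,\epsilon}{C(n_m+1)}<\frac{\sqrt3}{2}\,\epsilon<\epsilon. \qquad\square
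$$

**Proof of part (b).** Since $R_{m+1}\subset R_m$, Eq. (3) gives $\exp(w_{R_{m+1}}+c)<C$. Hence $r_i=b/\exp(w_{R_{m+1}}+c)>C_0/C$. By Eq. (2),

$$
E_{T,\lambda}(F_{m,i})\le\frac{C^2}{C_0T}\le\frac{C_0\,\epsilon}{\sqrt6\,C^{7/2}n_m^2}<\frac{\epsilon}{n_m}. \qquad\square
$$

### A.4 Supplemental Details on the Last Partition

This subsection is not needed for Theorem 1. It concerns the particular exponent $\lambda_m=\exp(w_{R_{m+1}}+c)$ used in the proof of Ma et al. (2021). Eq. (3) gives $\lambda_m<C$ for all $m\le M-1$, and $\lambda_m>2$ for $m\le M-2$. So $\lambda_m$ falls outside $[1,C]$ only if $m=M-1$ and $\lambda_m<1$. Consider the rule with $\lambda=\lambda_m$ in that case.

**Part (b) still holds under the original condition $a>4$.** Since $a=\lambda b$, we have $b>4$. Since $\lambda r_i=b$, the transformed integrand satisfies

$$
h(v)\le\lambda^2v^{\lambda+b-1}\log(1/v)\le\frac{\lambda^2}{\lambda+b-1}<1 .
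$$

Appendix A.1 uses $\lambda\ge1$ only to bound $h$, so the same argument gives an error of at most $1/T<\epsilon/n_m$.

**Part (a) can fail for this rule.** Take $M=2$, $c=0$, $C=3$, $S_1=\{1\}$, $\exp(w_1)=2$ and $\exp(w_{R_2})=\frac12$. Then Eq. (3) holds, $\lambda=\frac12$, and the transformed integrand is $h(v)=\frac12(v^{-1/2}-v^{3/2})$.

This function is convex on $(0,1)$, so the mid-point rule underestimates its integral on every cell. On the first cell, the integral is at least $\frac45T^{-1/2}$ and the mid-point term is at most $(2T)^{-1/2}$. The total error thus exceeds $0.09\,T^{-1/2}$, and $O(1/\epsilon)$ intervals do not suffice.

The restriction $\lambda\ge1$ in Theorem 1(a) therefore cannot simply be dropped. It costs nothing, since the ordinary mid-point rule $\lambda=1$ is always available.
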